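# Shortcut Landmarks in STRIPS Planning: A Direct Soundness Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Karpas and Domshlak (2012) showed that comparing a search path with "shortcuts" yields landmarks that are safe for cost-optimal STRIPS planning, although the resulting heuristic is inadmissible. We prove their soundness theorem in one paragraph and without lemmas. We replay the rest of the plan after the shortcut, and the precondition at which the replay fails is the fact that the landmark asks for. The proof allows any shortcut library and any nonnegative action costs. Like the original argument, it needs causal links to start at the last achiever, and the order on paths to be preserved when a common suffix is appended. Two examples show that neither condition can be dropped.

## Introduction

The usual guarantee that $A^*$ finds a cheapest plan rests on a heuristic that overestimates nowhere (Hart, Nilsson, and Raphael 1968). Less is enough (Dechter and Pearl 1985), and Karpas and Domshlak (2012), henceforth KD, turned this fact into a planning technique. Their central result is their Theorem 5, which their Theorems 4 and 6 translate into a statement about landmarks. Suppose that $\pi$ begins the lexicographically first optimal plan, and that another path $\tau$ is cheaper than $\pi$, or equally cheap and lexicographically earlier. Then the rest of the plan consumes a fact that holds after $\pi$ and does not hold after $\tau$.

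We prove this by pointing to the fact. Consider KD's Logistics task, in which either of two trucks can carry a package from $A$ to $B$. Let $\pi$ load the package into the first truck, and let $\tau$ be empty. The optimal continuation of $\pi$ drives that truck to $B$ and unloads it. Replayed after $\tau$, this continuation has to fail, since otherwise we would have a cheaper plan. It fails at the unloading step, for lack of the fact that the package is in the truck, and this is the fact we want. The general proof is no longer than this example.

The same proof covers both of KD's variants, which preserve one optimal plan and all optimal plans, respectively. It uses two conventions on which their proofs also rely: a causal link starts at the last achiever of a fact, and appending a common suffix preserves the order of two paths. Appendix A shows that the theorem is false without either.

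The closest earlier proof, and the simplest we know of, is KD's own. The idea of exchanging a prefix for a shortcut is theirs. So is the formulation above, which they give as an informal reading of their result, and their appendix also examines a first inapplicable action. Our contribution is to compare two executions of the same suffix, which produces the landmark directly and makes the intermediate theorems unnecessary.

Several other ingredients have precedents. The facts that a plan suffix needs are essentially the kernels of triangle tables (Fikes, Hart, and Nilsson 1972). Orders that respect concatenation, notably the length-lexicographic order, underlie safe move pruning (Holte and Burch 2014). In later work, Karpas and Domshlak (2013) learn richer shortcut rules, and Tollund, Larsen, and Torralba (2025) derive inadmissible but safe heuristics from automata that compare states. Christen et al. (2025) prove optimality of $A^*$ with history-dependent heuristics. They assume admissibility in every state, which does not hold here.

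## Preliminaries

A STRIPS task $\Pi=\langle P,A,\mathcal C,s_0,G\rangle$ has finite sets of propositions $P$ and actions $A$, nonnegative action costs $\mathcal C$, and an initial state $s_0\subseteq P$. As in KD, the goal is one proposition $p_g$, initially false and added only by the action END.

An action $a$ can be applied in a state $s\supseteq\mathsf{pre}(a)$, and leads to $(s\setminus\mathsf{del}(a))\cup\mathsf{add}(a)$. It *touches* $p$ if $p\in\mathsf{add}(a)\cup\mathsf{del}(a)$. An *$s$-path* is an action sequence $\pi$ applicable in $s$, and $s[\![\pi]\!]$ is its end state. An *$s$-plan* is an $s$-path ending with END, and $h^*(s)$ is the least cost of an $s$-plan. When no state is named, paths and plans start at $s_0$.

A *causal link* $\langle a_i,p,a_j\rangle$ in a path has $i<j$ and $p\in\mathsf{add}(a_i)\cap\mathsf{pre}(a_j)$, with no action strictly between $a_i$ and $a_j$ touching $p$. The initial facts count as added by a START action that precedes the path. Every precondition is thus linked to the last earlier action that touches it. In a path $\pi\cdot\sigma$, the link for a precondition in $\sigma$ comes from outside $\sigma$ exactly when no earlier action of $\sigma$ touches that precondition. KD's intended effects, which are the sets of facts carried by such links, can therefore be written as follows.

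**Definition 1 (Intended Effects)**
*A sequence $\sigma$* consumes *$p$ if $p$ is a precondition of an action of $\sigma$ and no earlier action of $\sigma$ touches $p$. Let $X(\sigma)$ be the set of these propositions. For a path $\pi$ and a set of plans $\mathrm{OPT}$,*

$$IE(\pi|\mathrm{OPT})=\{X(\sigma)\mid \sigma\text{ is an }s_0[\![\pi]\!]\text{-plan},\ \pi\cdot\sigma\in\mathrm{OPT}\}.$$

A consumed proposition is unchanged until it is required, so $X(\sigma)\subseteq s$ whenever $\sigma$ is applicable in $s$.

Action sequences are compared by a relation $\lhd$ such that

$$\tau\lhd\pi\ \Longrightarrow\ \tau\cdot\sigma\lhd\pi\cdot\sigma. \tag{1}$$

A plan $\rho$ is *minimal* if there is no plan $\rho'\lhd\rho$. We call the following orders *standard*:

- by cost alone;
- by cost, with ties broken by length and then by the first differing action, under a fixed total order on $A$;
- if all action costs are positive, by cost, with ties broken in dictionary order.

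A common suffix changes neither a difference in cost, nor a difference in length, nor a first differing action. With positive costs, no sequence costs the same as one of its proper prefixes. Hence all three orders satisfy (1). Under the first, the minimal plans are all the optimal plans. Under the other two, a solvable task has exactly one minimal plan, the optimal plan that wins the tie-break.

**Definition 2 (Shortcut Approximation)**
*For a path $\pi$ and a set of paths $\mathcal L$, called the* library*, let*

$$PIE_{\mathcal L}(\pi)=\{X\subseteq s_0[\![\pi]\!]\mid X\not\subseteq s_0[\![\tau]\!]\text{ for all }\tau\in\mathcal L\text{ with }\tau\lhd\pi\},$$

$$\phi_{\mathcal L}(\pi)=\bigwedge_{\tau\in\mathcal L:\ \tau\lhd\pi}\ \ \bigvee_{p\,\in\, s_0[\![\pi]\!]\setminus s_0[\![\tau]\!]}p .$$

A set of propositions satisfies $\phi_{\mathcal L}(\pi)$ if it contains a member of every clause.

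## Landmarks from a Failed Replay

We can now state and prove the main result.

**Theorem 1 (Soundness of Shortcuts)**
*Let $\lhd$ satisfy (1), and let $\mathrm{OPT}$ be a set of minimal plans. For every path $\pi$ and library $\mathcal L$, each $X\in IE(\pi|\mathrm{OPT})$ satisfies $\phi_{\mathcal L}(\pi)$ and belongs to $PIE_{\mathcal L}(\pi)$.*

**Proof:** Let $X=X(\sigma)$ as in Definition 1, let $\tau\in\mathcal L$ with $\tau\lhd\pi$, and put $s=s_0[\![\pi]\!]$ and $t=s_0[\![\tau]\!]$. Since $\tau\cdot\sigma\lhd\pi\cdot\sigma$, the sequence $\tau\cdot\sigma$ is not a plan, although it ends with END. So $\sigma$ is applicable in $s$ but not in $t$. Run $\sigma$ from $s$ and from $t$ side by side, until the second run lacks a precondition $p$, which the first run has. No earlier action of $\sigma$ touches $p$, because the runs would have agreed on $p$ from then on. Hence $p\in X$ and $p\in s\setminus t$. Thus $X$ satisfies the clause of $\tau$, and $X\not\subseteq t$. ■

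With lexicographic tie-breaking and $\mathrm{OPT}=\{\rho\}$, the inclusion $IE(\pi|\{\rho\})\subseteq PIE_{\mathcal L}(\pi)$ is KD's Theorem 5. The claim about $\phi_{\mathcal L}(\pi)$ is what they obtain by combining their Theorems 4, 5 and 6. Ordering by cost alone gives their variant for all optimal plans.

The original route to the landmark has four steps:

1. A continuation is applicable in any state that contains what it consumes. This is used in the proof of their Theorem 5, and rests on a case analysis of causal links in their appendix.
2. An exchange of prefixes gives $IE\subseteq PIE$ (Theorem 5).
3. The family $PIE$ is identified with the models of $\phi$ (Theorem 6).
4. A formula that describes a superset of $IE$ is satisfied by the continuation (Theorem 4).

The proof above keeps the exchange. In place of the other three steps it has one observation: two runs of the same actions agree on every proposition that those actions have touched.

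## Minimal Preconditions and Complexity

Theorem 1 does not depend on KD's other results. We note that those which go beyond unfolding a definition also have short proofs.

KD's Theorem 1 equates intended effects with *minimal preconditions*, the inclusion-minimal states in which a continuation $\sigma$ is applicable. Our comparison of two runs used nothing about $s$ and $t$ except that $\sigma$ is applicable in $s$ and not in $t$, and it gave $X(\sigma)\not\subseteq t$. So a sequence $\sigma$ that is applicable somewhere is applicable in $X(\sigma)$. Every state in which it is applicable contains $X(\sigma)$, which is therefore its unique minimal precondition.

Their Theorem 6 identifies $PIE_{\mathcal L}(\pi)$ with the models of $\phi_{\mathcal L}(\pi)$, where models must be taken among the subsets of $s=s_0[\![\pi]\!]$. It holds because a set $X\subseteq s$ meets $s\setminus t$ exactly when $X\not\subseteq t$.

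Their Theorem 3 says that recognizing an intended effect, with OPT the set of all optimal plans, is PSPACE-hard. Like KD, we use the PSPACE-hardness of STRIPS solvability (Bylander 1994). Given $\Pi$, take new propositions $v$ and $r$, add $r$ to the precondition of every action, and make $\{v\}$ the initial state. Then add a unit-cost action $b$ that requires and deletes $v$, and adds $s_0\cup\{r\}$. The plans of the new task are those of $\Pi$ prefixed by $b$, and each consumes exactly $\{v\}$. So $\{v\}$ is an intended effect of the empty path if and only if $\Pi$ is solvable.

## From Landmarks to Optimal Search

KD argue informally that their landmarks preserve the optimality of a modified $A^*$. For completeness we prove this as well, for the standard orders. The two arguments are the usual ones for landmark cost partitioning (Karpas and Domshlak 2009) and for $A^*$ (Hart, Nilsson, and Raphael 1968), and we claim no novelty for them.

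**Definition 3 (Shortcut Heuristic)**
*If $\pi$ is a plan, let $h(\pi)=0$. Otherwise choose a library $\mathcal L$, which may depend on $\pi$ and on the search so far. Let $\mathcal F$ contain, for each clause of $\phi_{\mathcal L}(\pi)$, the set of actions with a precondition in that clause. It may also contain ordinary landmarks, that is, action sets from which every $s_0[\![\pi]\!]$-plan uses an action. Choose weights $w:\mathcal F\to[0,\infty]$ with $\sum_{B\ni a}w(B)\le\mathcal C(a)$ for every action $a$, and let $h(\pi)=\sum_{B\in\mathcal F}w(B)$.*

Every nonnegative action cost partition gives such weights, with $w(B)$ the least cost that the partition assigns to $B$ from one of its actions. An empty landmark may receive weight $\infty$.

**Theorem 2 (Path Admissibility)**
*For a standard order, if $\pi\cdot\sigma$ is a minimal plan, then $h(\pi)\le\mathcal C(\sigma)$. In particular, $h(\pi)\le h^*(s_0[\![\pi]\!])$.*

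**Proof:** If $\pi$ is a plan, then $h(\pi)=0$. Otherwise $\sigma$ is an $s_0[\![\pi]\!]$-plan, and a cheapest one, since minimal plans are optimal. By Theorem 1 and the definition of ordinary landmarks, $\sigma$ uses an action from each $B\in\mathcal F$. Therefore

$$h(\pi)\le\sum_{a\text{ in }\sigma}\ \sum_{B\ni a}w(B)\le\mathcal C(\sigma).\qquad ■$$

Write $\pi\unlhd\pi'$ for "not $\pi'\lhd\pi$". For each standard order, $\unlhd$ is a total preorder that is preserved by appending a common suffix, and $\pi\unlhd\pi\cdot\sigma$ always holds.

The modified $A^*$ stores at most one path per state. A generated path $\pi$ is dropped if a path $\pi'\unlhd\pi$ is stored for its end state. Otherwise $\pi$ becomes the stored path, is marked open, and receives a fresh value $f(\pi)=\mathcal C(\pi)+h(\pi)$. The search begins by generating the empty path. Each iteration selects an open stored path of least finite $f$, and reports failure if there is none. If the selected path is a plan, it is returned. Otherwise it is closed, and its applicable one-action extensions are generated.

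**Theorem 3 (Optimality)**
*With a standard order and a shortcut heuristic, the modified $A^*$ terminates, and returns an optimal plan whenever $\Pi$ is solvable.*

**Proof:** A stored path is only ever replaced by a strictly better one, so no path is stored twice. A generated path that returns to the end state of one of its proper prefixes is dropped, since that prefix was stored earlier and is no worse. Hence only the finitely many cycle-free paths can be stored, and the search terminates.

Let $\rho=\langle a_1,\dots,a_n\rangle$ be a minimal plan, and let $\rho_i$ be its prefix of length $i$. At the start of any iteration, take the largest $i$ such that a path $\pi\unlhd\rho_i$ is stored for $s_0[\![\rho_i]\!]$. The index $0$ always qualifies. If $i=n$, then $\pi$ reaches $p_g$ and so contains END. It is then a plan, because plans are never extended. Thus, whatever $i$ is, $\pi\cdot\langle a_{i+1},\dots,a_n\rangle$ is a plan. It is no worse than $\rho$, and hence minimal, so Theorem 2 gives $f(\pi)\le h^*(s_0)$.

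Moreover, $\pi$ is open. If it were closed, it would not be a plan, so $i<n$. Its extension $\pi\cdot\langle a_{i+1}\rangle\unlhd\rho_{i+1}$ would then have been generated, and $i+1$ would qualify. Consequently the search never reports failure, and the plan it returns costs at most $f(\pi)\le h^*(s_0)$. ■

## Conclusion and Future Work

The soundness of shortcut landmarks comes down to one event: the remainder of a minimal plan fails after any better prefix. The missing precondition is both consumed by the remainder and absent after the shortcut.

The argument uses the fact that an action sets each proposition it touches to a fixed value. With conditional effects, a disagreement between the two runs can spread to other propositions. Tracking that spread is a natural next step towards shortcut landmarks for such tasks.

## Appendix A

We show that the two conventions are needed for the theorem itself. Actions are written as $\langle\mathsf{pre},\mathsf{add},\mathsf{del}\rangle$.

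**Causal links.** KD's printed definition also requires $p$ to be false just before the provider, whereas their appendix takes the provider to be the last achiever, as we do. The two readings agree unless an action adds a fact that already holds. In that case the printed one can leave a precondition with no link at all. Let $s_0=\emptyset$ and

$$a=\langle\emptyset,\{p,r\},\emptyset\rangle,\quad b=\langle\{r\},\{p,q\},\emptyset\rangle,\quad c=\langle\emptyset,\{q\},\emptyset\rangle,\quad \mathrm{END}=\langle\{p,q\},\{p_g\},\emptyset\rangle,$$

with costs $2,1,2,1$, respectively. The only optimal plan is $\langle a,b,\mathrm{END}\rangle$. Under the printed definition, $a$ does not provide $p$ to END because $b$ adds $p$ again, and $b$ does not because $p$ is already true. So $\{q\}$ would be an intended effect of $\langle a,b\rangle$. The cheaper path $\langle c\rangle$ achieves $\{q\}$, and the inclusion $IE\subseteq PIE$ would fail.

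**The order.** KD use (1) in case II of the proof of their Theorem 5. If "lexicographic" is read as dictionary order, zero-cost actions can violate (1), and the theorem with it. Let $s_0=\{u\}$, let $z=\langle\{u\},\emptyset,\{u\}\rangle$ cost $0$, let $\mathrm{END}=\langle\emptyset,\{p_g\},\emptyset\rangle$ cost $1$, and order $z$ before END. The first optimal plan is $\rho=\langle z,\mathrm{END}\rangle$. For $\pi=\langle z\rangle$ and $\mathcal L=\{\langle\rangle\}$, we get $IE(\pi|\{\rho\})=\{\emptyset\}$, while $PIE_{\mathcal L}(\pi)$ is empty.

This is the only kind of exception. Order sequences by cost and then in dictionary order, and remove the pairs $\tau\lhd\pi$ in which $\tau$ is a proper prefix of $\pi$ of equal cost. The remaining relation satisfies (1), and a dictionary-first optimal plan is minimal for it. So Theorem 1 gives KD's inclusion for the dictionary order with arbitrary nonnegative costs, provided that the library contains no such prefix of $\pi$.
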